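# Minimax Learning of When to Treat from the Causal Excursion Odds Ratio in Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A micro-randomized trial (MRT) is run to learn in which contexts a mobile health intervention should be delivered. When moderation is modeled on the odds ratio scale, available estimators need a good model for a nuisance function such as the untreated risk, even though the randomization probabilities are known. We determine what this nuisance function costs for the delivery decision. Suppose that the causal excursion log odds ratio has smoothness $\gamma$ in $d$ moderators and crosses zero with nonvanishing gradient, that the untreated risk has smoothness $s\ge0$, and that the moderator density among eligible participants is only bounded above and below. We prove that the minimax regret with $n$ participants is $n^{-2\kappa+o(1)}$, where
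$$\kappa=\min\left\{\frac1{2+d/\gamma},\ \frac{1+2s/d}{3+(d-1)/\gamma}\right\}.$$
For a linear effect model, the error in the decision boundary moves continuously from $n^{-1/3}$ at $s=0$ to $n^{-1/2}$ at $s=d/4$. The same exponent holds for every smooth noncollapsible link, and the second term disappears for collapsible links. One estimator attains the exponent for all $s$, under history-dependent randomization and without an association model. For rough baselines, the decision is polynomially easier than estimation of the odds ratio.

## 1 Introduction

Mobile health interventions prompt their users many times, and a prompt that helps in one context may harm in another. Micro-randomized trials (MRTs) measure this variation through the causal excursion effect (CEE), viewed as a function of chosen moderators. On the risk difference and relative risk scales, randomization alone justifies root-$n$ estimation of a parametric CEE (Boruvka et al., 2018; Qian et al., 2021).

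Yu and Qian (2025) introduced estimators on the odds ratio scale and extended one of them to general links. Their first estimator needs one of two nuisance models to be correct. Their second needs a correct association model, and they observe that this requirement can be relaxed under the null. The difficulty comes from noncollapsibility (Gail et al., 1984; Tchetgen Tchetgen et al., 2010). They leave nonparametric effect models for future work.

The main use of a moderation analysis is to decide when to deliver the intervention. That decision depends on where the effect changes sign, and there the null holds. This suggests that robustness under the null can be put to work even when the effect is far from null elsewhere. We show that it can, and we find its exact limit, for linear and nonparametric effect models alike.

Let $\gamma$ be the smoothness of the effect and $s$ that of the untreated risk, which we call the baseline. Put
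$$\kappa_0=\frac1{2+d/\gamma},\qquad \kappa_1=\frac{1+2s/d}{3+(d-1)/\gamma},\qquad 
\kappa=\begin{cases}\kappa_0&\text{for a collapsible link},\\ \min(\kappa_0,\kappa_1)&\text{otherwise.}\end{cases}\tag{1}$$
Here $\gamma=\infty$ denotes the linear model. Theorems 1 and 2 show that the minimax regret is $n^{-2\kappa+o(1)}$. Theorem 3 shows that, for rough baselines, the effect itself cannot be estimated at the rate $n^{-\kappa}$. At $s=0$ it has no uniformly consistent estimator at all. Theorem 4 shows that root-$n$ accuracy is lost for every $s$ if the analyst does not know on which of two scales the effect is linear.

The two ends of (1) are familiar. The exponent $\kappa_0$ governs plug-in classification (Audibert and Tsybakov, 2007). At $s=0$, $\kappa_1$ is the exponent for learning a smooth boundary from sign information alone (Tsybakov, 2004), and in the linear case it is the cube-root rate of maximum score estimation (Manski, 1975; Kim and Pollard, 1990). To our knowledge, the exponent between these ends is new.

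The closest causal results concern risk differences with an unknown propensity score. Kennedy et al. (2024) derived minimax rates for the effect function, with later developments by Hou and Li (2026) and Liu and Neykov (2026). Bonvini et al. (2023) showed that the same rate governs its level sets, including the set of people who benefit. Our results show that this correspondence fails for the odds ratio in a randomized trial. Ge and Díaz (2026) give learners for the conditional odds ratio whose bias is of second order in the nuisance error. Our estimator also uses the fact that this bias can be made proportional to the effect.

Several of our tools have precedents. The bias correction follows higher-order influence functions (Robins et al., 2008) and the use of independent undersmoothed fits (Newey and Robins, 2018). Adaptation through rules that may abstain is in the spirit of Locatelli et al. (2017). The lower bound draws on mixtures of local perturbations (Robins et al., 2009), clusters of nearby design points (Shen et al., 2020), and moment matching under a rough design (Aronow and Lopatto, 2026). Its new ingredient is a prior whose active spatial scale shrinks with the distance from the decision boundary.

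Section 2 defines the problem. Section 3 gives the estimator, Section 4 the lower bounds, and Section 5 a discussion. All proofs are in the Supplementary Material.

## 2 Causal Excursion Effects and Delivery Rules

### 2.1 MRT Data Structure

We use the notation of Yu and Qian (2025). There are $n$ independent and identically distributed participants, each followed for $T$ decision points. At decision point $t$, the history is $H_t$ and the eligibility indicator is $I_t$. An eligible participant receives treatment $A_t=1$ with known probability $p_t(H_t)$. The binary proximal outcome is $Y_{t,\Delta}$. The known weight $W_{t,\Delta}$ is the likelihood ratio of a reference policy to the trial policy over the next $\Delta-1$ assignments. The moderator $S_t\in[0,1]^d$ is a function of $H_t$.

Yu and Qian speak of *Simple Randomization* when $p_t$ depends only on $S_t$, and of *General Randomization* when it may depend on all of $H_t$. We fix one decision point and drop the index $t$. Dependence within a participant is unrestricted.

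### 2.2 Causal Assumptions and Identification

**Assumption 1.** Consistency, positivity and sequential ignorability hold.

For $a\in\{0,1\}$, let $Z_a=\mathbf 1(A=a)WY/\Pr(A=a\mid H)$ when $I=1$, and $Z_a=0$ otherwise. Under Assumption 1, the risk under the excursion that assigns $a$ is
$$\mu_a(x)=\mathbb E(Z_a\mid S=x,I=1).$$
Let $h$ be an infinitely differentiable link on $(0,1)$ with $h'>0$. The CEE is
$$\tau(x)=h\{\mu_1(x)\}-h\{\mu_0(x)\}.$$
The choice $h=\operatorname{logit}$ gives the causal excursion log odds ratio.

An effect $\theta$ at baseline $u$ produces the risk difference
$$D(u,\theta)=h^{-1}\{h(u)+\theta\}-u.$$
As a function of $\theta$, $u+D(u,\theta)$ solves $y'=v(y)$ with $y(0)=u$, where $v=1/h'$. We call $h$ *collapsible* if $v$ is affine, in which case $D$ is affine in $u$. The identity and log links are collapsible. The logit, probit and complementary log-log links are not.

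### 2.3 Estimand and Model

For $0<\alpha<\infty$, let $\mathcal H(\alpha,L)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives up to order $\lceil\alpha\rceil-1$ bounded by $L$, and those of the highest order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Let $\mathcal H(0,L)$ consist of all measurable functions bounded by $L$. Let $\mathcal H(\infty,L)$ consist of the affine functions with coefficients bounded by $L$, and set $1/\infty=0$. Define $e$ by $\Pr(I=1,S\in dx)=e(x)\,dx$.

**Definition 1.** For $s\in[0,\infty)$, $\gamma\in(1,\infty]$ and $L\ge8$, the model $\mathcal P_h(s,\gamma,L)$ consists of the trials that satisfy Assumption 1 and the following conditions.

1. $1/L\le e\le L$, $\ |Z_a|\le L$, and $1/L\le\mu_a\le1-1/L$.
2. $\mu_0\in\mathcal H(s,L)$.
3. $\tau\in\mathcal H(\gamma,L)$, and $|\tau|+\|\nabla\tau\|\ge1/L$ everywhere.

The last condition says that the effect crosses zero with nonvanishing gradient. The decision boundary may be curved and may have several components.

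The rule that maximizes the expected proximal outcome of the excursion treats when $\tau(x)>0$. To avoid edge effects, we evaluate rules on $\mathcal X=[1/L,1-1/L]^d$. For $\rho:\mathcal X\to\{0,1\}$, let $\mathcal E(\rho)$ be the set where $\rho\ne\mathbf 1(\tau>0)$, and define
$$\operatorname{err}(\rho)=\sup_{x\in\mathcal E(\rho)}|\tau(x)|,\qquad \operatorname{Reg}(\rho)=\int_{\mathcal E(\rho)}|\mu_1-\mu_0|\,e\,dx,$$
with $\sup\emptyset=0$. The first loss is the largest effect whose sign the rule gets wrong. The second, the regret, is the expected proximal outcome that the rule gives up.

## 3 An Adaptive Estimator Under General Randomization

Because $D(u,0)=0$ for every $u$, an error in the baseline enters $D(u,\theta)$ multiplied by $\theta$. We therefore test whether a point lies on the decision boundary using only a thin slab around a candidate boundary.

If the slab has length $w$ and thickness $\eta\le w$, there are three errors. Polynomial approximation of $\tau$ costs $w^\gamma$, and sampling noise costs $(n\eta w^{d-1})^{-1/2}$. After a bias correction, the baseline costs $\eta n^{-2s/d}$. Balancing the three gives (1).

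**Corrected residuals.** Write $\ell=\log n$, and split the participants into four folds of nearly equal size. To form a *fit at side $b$*, partition $[0,1]^d$ into cubes of side $1/\lceil1/b\rceil$. On each cube, regress $Z_0$ on polynomials in $S$ of degree at most $\lceil d/4\rceil$, by least squares among the eligible members of one fold.

Let $\hat u_1$ be the fit from fold 1 at side $n^{-2/(3d)}$, truncated to $[1/L,1-1/L]$. Let $\hat u_2$ and $\hat u_3$ be the fits from folds 2 and 3 at side $(\ell^2/n)^{1/d}$. For an eligible member $i$ of fold 4, put
$$u=\hat u_1(S_i),\qquad \xi_0=Z_{0i}-u,\qquad \xi_j=\hat u_j(S_i)-u\quad(j=2,3).$$
With subscripts on $D$ denoting derivatives, define
$$R_i(\theta)=Z_{1i}-Z_{0i}-D(u,\theta)-D_u(u,\theta)\xi_0-\tfrac12D_{uu}(u,\theta)(\xi_0\xi_2+\xi_0\xi_3-\xi_2\xi_3).\tag{2}$$

**Estimating function.** We use the resolutions $\delta=2^jn^{-\kappa_0}$, $j=0,1,\dots$, that are at most $2n^{-1/\{3+(d-1)/\gamma\}}$. For each, set
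$$w=\frac{\delta^{1/\gamma}}{\ell},\qquad \eta=\frac1{\ell\, n\,\delta^{2+(d-1)/\gamma}},\qquad N=n\eta w^{d-1}=\frac1{\ell^d\delta^2}.\tag{3}$$
Then $\eta\le w$, since $\delta\ge n^{-\kappa_0}$. Let $k=\lceil\gamma\rceil-1$, with $k=1$ if $\gamma=\infty$. Let $\mathcal G$ be the grid $n^{-1}\mathbb Z^d\cap[1/(2L),1-1/(2L)]^d$.

A *candidate* at $y\in\mathcal G$ consists of a coordinate $j$ and polynomials $G$ and $Q$ of degrees at most $k$ and $k-1$, with $G(0)=0$. Their coefficients lie in $n^{-1}\mathbb Z\cap[-C_0,C_0]$, where $C_0=C_0(d,\gamma,L)$ is fixed in Lemma A.3. Let $\tilde x$ be the vector $x-y$ without its $j$th coordinate, and put
$$z=x_j-y_j-G(\tilde x),\qquad \theta(x)=z\,Q(z,\tilde x).$$
The candidate's *slab* is $\{x:|z|\le\eta,\ \|\tilde x\|_\infty\le w\}$. Let $f(x)$ be the vector of monomials of degree at most $k$ in $(z/\eta,\tilde x/w)$. The estimating function is
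$$U=\frac1N\sum_i R_i\{\theta(S_i)\}f(S_i),\tag{4}$$
where the sum runs over the eligible members of fold 4 with $S_i$ in the slab.

> **Algorithm 1: The delivery rule $\hat\rho$**
>
> **Step 1.** Compute $\hat u_1,\hat u_2,\hat u_3$.
>
> **Step 2.** At each resolution $\delta$, flag $y\in\mathcal G$ if some candidate at $y$ has $\|U\|\le\ell^{3+d/2}\delta$.
>
> **Step 3.** For $x\in\mathcal X$, consider the closed balls $B$ of radius $\ell^{-2}$ centered at grid points within distance $\ell^{-1}$ of $x$. Call $B$ *admissible* at resolution $\delta$ if no flagged point lies within sup-distance $1/n$ of the convex hull of $\{x\}\cup B$.
>
> **Step 4.** Take the largest $\delta$ that has an admissible ball, and its first admissible ball $B$ in a fixed ordering. Set $\hat\rho(x)=1$ if $\sum_{i:S_i\in B}(Z_{1i}-Z_{0i})>0$. In all other cases, set $\hat\rho(x)=0$.

**Theorem 1.** *Fix $h,d,s,\gamma,L$, and define $\kappa$ by (1). There are constants $C$ and $n_0$ such that, for $n\ge n_0$ and every trial in $\mathcal P_h(s,\gamma,L)$,*
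$$\Pr\{\operatorname{err}(\hat\rho)>C(\log n)^{3+d/2}n^{-\kappa}\}\le\frac1n,\qquad \mathbb E\operatorname{Reg}(\hat\rho)\le C(\log n)^{6+d}n^{-2\kappa}.$$

The proof is in Section A.

**Remark 1.** The algorithm uses $h$, $\gamma$ and $L$, but not $s$. It estimates no density and runs in time polynomial in $n$.

**Remark 2.** One may instead take any truncated learner from fold 1 as $\hat u_1$ and omit the last term of (2). The same proof then bounds the error, up to logarithms, by
$$n^{-\kappa_0}+\big(\|\hat u_1-\mu_0\|_\infty^2/n\big)^{1/\{3+(d-1)/\gamma\}}.$$
In the linear model, an arbitrarily wrong baseline fit still gives $n^{-1/3}$.

## 4 Matching Lower Bounds Under Simple Randomization

The bounds in this section already hold when the randomization probability is $1/2$ and $S$ is uniform. Throughout, $L$ exceeds a constant that depends only on $(h,d,s,\gamma)$, and infima are over all procedures based on the trial data.

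**Theorem 2.** *For every $\iota>0$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\rho}\ \sup_{\mathcal P_h(s,\gamma,L)}\mathbb E\operatorname{Reg}(\hat\rho)\ge c\,n^{-2\kappa-\iota}.$$
*The same holds for $\mathbb E\operatorname{err}(\hat\rho)^2$. If $\kappa=\kappa_0$, one may take $\iota=0$. With Theorem 1, both minimax risks are therefore $n^{-2\kappa+o(1)}$.*

The proof, in Section B, shifts the boundary by $\delta$. At distance $z$ from the boundary, this changes the effect by the fraction $\delta/z$. Under a noncollapsible link, baseline oscillations of wavelength $b$ can hide a relative change of order $b^{2s}$. We make the oscillations slightly finer than the spacing of the data, and let eligibility depend on them in a way that nearby observations cannot reveal. Pairs of close observations can still see the shift. To make such pairs rare, we use finer oscillations farther from the boundary, where less has to be hidden.

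**Remark 3.** The bound also holds for trials in which everyone is eligible and the density of $S$ is unknown. In our construction, at least $n/16$ participants are eligible except with exponentially small probability. They form a sample from such a trial, with density between $1/6$ and $6$.

### 4.1 Comparison with Estimation of the Effect

Put
$$s_E=\frac{d}{4+2d/\gamma},\qquad \kappa_E=\frac{4s}{4s+d+2sd/\gamma}.$$

**Theorem 3.** *Suppose that $h$ is noncollapsible and $0\le s<s_E$. Then $\kappa_E<\kappa$, and at $x^\circ=(3/4,1/2,\dots,1/2)$, for all large $n$,*
$$\inf_{\hat\tau}\ \sup_{\mathcal P_h(s,\gamma,L)}\mathbb E|\hat\tau-\tau(x^\circ)|\ge c\,n^{-\kappa_E}.$$

The exponent $\kappa_E$ has the form found by Kennedy et al. (2024) for observational studies. We use it only as a lower bound. At $s=0$ and $\gamma=\infty$, it shows that the coefficients of a linear odds ratio model have no uniformly consistent estimator without some nuisance assumption.

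By (1), the decision reaches the oracle exponent $\kappa_0$ exactly when $s\ge(1-1/\gamma)s_E$. For finite $\gamma$, there is thus a range of $s$ in which noncollapsibility slows estimation but leaves the decision exponent unchanged. Table 1 gives examples.

| Effect model | $d$ | $s$ | Effect exponent, at most $\kappa_E$ | Decision exponent $\kappa$ | Oracle exponent $\kappa_0$ |
|---|---|---|---|---|---|
| Linear | any | $0$ | $0$ | $1/3$ | $1/2$ |
| Linear | $4$ | $1/2$ | $1/3$ | $5/12$ | $1/2$ |
| $\gamma=2$ | $4$ | $1/4$ | $1/6$ | $1/4$ | $1/4$ |

*Table 1. Exponents for a noncollapsible link.*

### 4.2 An Unknown Effect Scale

Yu and Qian (2025) stress that effect measures can disagree about moderation. All measures agree about the sign of the effect, so the scale might seem irrelevant to the decision. The next result shows that knowing it changes the attainable rate.

**Theorem 4.** *For every $s\ge0$ and all large $n$, the minimax regret over $\mathcal P_{\rm logit}(s,\infty,L)\cup\mathcal P_{\rm identity}(s,\infty,L)$ is at least $c\,n^{-2(1+s)/(3+2s)}$.*

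For $s\ge d/4$, each of the two models alone has regret $n^{-1+o(1)}$, while their union has polynomially larger regret. The exponent is of the type that arises in smoothed maximum score estimation (Horowitz, 1993). Theorems 3 and 4 are proved in Section C.

## 5 Discussion

Noncollapsibility affects the size of a causal excursion odds ratio much more than the decision it implies. Without assumptions on the baseline, the size cannot be estimated uniformly consistently, yet the delivery rule can be learned at a polynomial rate. Smoothness of the baseline improves that rate by the amount in (1). When the goal is a delivery rule and the baseline model is in doubt, the analysis should therefore concentrate on contexts where the effect is near zero.

Several questions remain. We identify the exponent, but not the subpolynomial factor. The lower bound in the rough regime uses an unknown rough $e$, and a smooth or known $e$ may allow faster rates. We take $\gamma$ as given, keep $T$ fixed, and exclude boundaries where the gradient vanishes. Finally, Algorithm 1 uses a large grid search and has not been evaluated numerically. A practical solver for (4) would be useful.

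# Supplementary Material

## A Proof of Theorem 1

### A.1 Setup and Notation

The constants $c,C>0$ depend only on $(h,d,s,\gamma,L)$, and $n$ is large. "With high probability" means with probability at least $1-n^Ce^{-c\ell^2}$. The numbers of cubes, balls, resolutions and candidates are polynomial in $n$, so union bounds over them preserve this property.

If $s>d/4$, then $\mathcal H(s,L)\subset\mathcal H(d/4,CL)$, and $\kappa=\kappa_0$ at both smoothness levels. We may therefore assume $s\le d/4$.

Let $\mathcal F$ be generated by the data of fold 1 and all pairs $(I_i,S_i)$. Given $\mathcal F$, the pairs $(Z_{0i},Z_{1i})$ in the other folds are independent. For eligible $i$, their means are $\mu_0(S_i)$ and $\mu_1(S_i)$. We call the cubes used for $\hat u_2$ and $\hat u_3$ the *fine cubes*.

### A.2 Lemmas

**Lemma A.1.** *On an $\mathcal F$-measurable event of high probability, each fine cube contains at most $C\ell^2$ eligible participants, and for $j=2,3$,*
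$$\|\hat u_1-\mu_0\|_\infty^3\le C\ell^3n^{-2s/d},\qquad \|\hat u_j\|_\infty\le C,\qquad \|\mathbb E(\hat u_j\mid\mathcal F)-\mu_0\|_\infty^2\le C\ell\, n^{-2s/d}.$$

*Proof.* Consider a cube of side $b$ with $nb^d\ge c\ell^2$, and use monomials rescaled to it. The expected Gram matrix, divided by $nb^d$, has eigenvalues in $[c,C]$. By Bernstein's inequality applied to each entry, with high probability the same holds for the sample Gram matrix, and the cube contains at most $Cnb^d$ eligible participants.

The fit at any point is then a weighted sum of at most $Cnb^d$ responses, with weights bounded by $C/(nb^d)$, and it reproduces polynomials of degree $\lceil d/4\rceil$. Hence it is bounded, and its mean given the design is within $Cb^s$ of $\mu_0$. This proves the claims for $j=2,3$, since $4s/d\le1$.

For fold 1, Hoeffding's inequality applied to the regression coefficients bounds the stochastic error by $C\ell(nb^d)^{-1/2}\le C\ell n^{-1/6}$. So $\|\hat u_1-\mu_0\|_\infty\le C(n^{-2s/(3d)}+\ell n^{-1/6})$. The first claim follows because $2s/d\le1/2$. ∎

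**Lemma A.2 (Multiplicative bias).** *On the event of Lemma A.1, for $|\theta|\le c$, we have $|R_i(\theta)|\le C$ and*
$$\mathbb E\{R_i(\theta)\mid\mathcal F\}=\lambda_i\{\tau(S_i)-\theta\}+O(\ell^3n^{-2s/d}|\theta|),$$
*where $\lambda_i=\lambda_i(\theta)\in[c,C]$. The remainder is zero for a collapsible link.*

*Proof.* Boundedness follows from Lemma A.1. Given $\mathcal F$, the variables $\xi_0,\xi_2,\xi_3$ are independent. Their means are $q$, $q+q_2$ and $q+q_3$, where $q=\mu_0(S_i)-u$ and $q_j$ is the conditional bias of $\hat u_j(S_i)$. Thus
$$\mathbb E(\xi_0\xi_2+\xi_0\xi_3-\xi_2\xi_3\mid\mathcal F)=q^2-q_2q_3.$$
Since $D(\cdot,0)\equiv0$, both $D_{uu}$ and $D_{uuu}$ are $O(|\theta|)$. They vanish for a collapsible link. Taylor's theorem gives, with all functions evaluated at $S_i$,
$$\mathbb E\{R_i(\theta)\mid\mathcal F\}=\mu_1-\mu_0-D(\mu_0,\theta)+O\{|\theta|(|q|^3+|q_2q_3|)\}.$$
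The leading term equals $h^{-1}\{h(\mu_0)+\tau\}-h^{-1}\{h(\mu_0)+\theta\}$. Apply the mean value theorem to it, and Lemma A.1 to the remainder. ∎

**Lemma A.3 (Flagged points).** *With high probability, for every resolution $\delta\ge n^{-\kappa}$ and every $y\in\mathcal G$,*
$$|\tau(y)|\le\delta\ \Longrightarrow\ y\text{ is flagged}\ \Longrightarrow\ |\tau(y)|\le C\ell^{3+d/2}\delta.$$

*Proof.* Put $r=\ell^{2+d/2}\delta$. Every slab at $y$ lies within distance $Cw$ of $y$, and hence inside $[0,1]^d$. On the slab, $\|f\|\le C$ and $|\theta|\le C\eta$.

*Step 1: expansion of $U$.* The map $x\mapsto(z,\tilde x)$ preserves volume. So the expectation of $N^{-1}\sum_if(S_i)f(S_i)^\top$ is bounded above and below by multiples of the Gram matrix of the monomials on $[-1,1]^d$. Since $N\ge n^c$, Bernstein's inequality shows that with high probability every sum (4) has at most $CN$ terms, and
$$N^{-1}\sum_if(S_i)f(S_i)^\top\succeq c\,\mathrm{Id}.\tag{5}$$
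This event is $\mathcal F$-measurable.

Group the terms of (4) by the fine cube containing $S_i$. Given $\mathcal F$, the groups are independent, because each uses only responses from its own cube. Their sizes $n_j$ satisfy $\sum n_j^2\le C\ell^2N$. By Hoeffding's inequality, with high probability,
$$\|U-\mathbb E(U\mid\mathcal F)\|\le C\ell^2N^{-1/2}=Cr.$$
For a noncollapsible link, $\delta\ge n^{-\kappa_1}$ and (3) give $\ell^3n^{-2s/d}\eta\le\ell^2\delta\le r$. For either kind of link, Lemma A.2 now yields, for all candidates,
$$U=N^{-1}\sum_i\lambda_i\{\tau(S_i)-\theta(S_i)\}f(S_i)+O(r).\tag{6}$$

*Step 2: the second implication.* Let $\tau_y$ be the Taylor polynomial of $\tau$ at $y$ of degree $k$. For a given candidate, write $\tau_y$ in the coordinates $(z,\tilde x)$ and delete the monomials of degree above $k$. Call the result $\bar\tau$. Within distance $Cw$ of $y$,
$$|\tau-\bar\tau|\le C\delta.\tag{7}$$
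Indeed, the error is $O(w^\gamma)$ for finite $\gamma$ and zero for $\gamma=\infty$.

Write $\bar\tau-\theta=a^\top f$. The constant coefficient in $a$ is $\tau(y)$. If $\|U\|\le\ell r$, then (6) and (7) give
$$\Big\|\Big\{N^{-1}\sum_i\lambda_if(S_i)f(S_i)^\top\Big\}a\Big\|\le C\ell r.$$
By (5) and $\lambda_i\ge c$, we obtain $|\tau(y)|\le\|a\|\le C\ell r$.

*Step 3: the first implication.* If $|\tau(y)|\le\delta$, then $|\partial_j\tau(y)|\ge1/(2L\sqrt d)$ for some $j$. By the implicit function theorem, the polynomial equation $\tau_y(x)=\tau(y)$ determines $x_j-y_j$ as a smooth function of $\tilde x$ near zero. Let $G$ be the Taylor polynomial of this function of degree $k$.

For this $G$, we have $\bar\tau=\tau(y)$ when $z=0$. Hence $\bar\tau=\tau(y)+zQ(z,\tilde x)$, with $Q$ of degree at most $k-1$. Implicit differentiation bounds the coefficients of $G$ and $Q$ in terms of $(d,\gamma,L)$. Let $C_0$ exceed that bound by one.

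Rounding the coefficients to $n^{-1}\mathbb Z$ changes $zQ$, as a function of $x$, by $O(1/n)$. By (7), the rounded candidate has $|\tau-\theta|\le C\delta$ on its slab. Then (6) gives $\|U\|\le Cr\le\ell r$, so $y$ is flagged. ∎

**Lemma A.4 (Signs).** *With high probability, the following holds for every ball $B$ of radius $\ell^{-2}$ centered in $\mathcal G$ on which $\tau$ has no zero: the sum $\sum_{i:S_i\in B}(Z_{1i}-Z_{0i})$ has the sign of $\tau$ on $B$.*

*Proof.* Since $\gamma>1$, the gradients $\nabla\tau$ are equicontinuous over the model. On the concentric ball of half the radius, $|\tau|\ge c\ell^{-2}$. Otherwise the gradient at the offending point would have norm at least $1/(2L)$, and a step of length $\ell^{-2}/2$ along or against it would cross zero inside $B$.

The expected sum therefore has the correct sign and modulus at least $cn\ell^{-2-2d}$. Hoeffding's inequality finishes the proof. ∎

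**Lemma A.5.** *Every rule satisfies $\operatorname{Reg}(\rho)\le C\operatorname{err}(\rho)^2$.*

*Proof.* By equicontinuity, we can partition $\mathcal X$ into a bounded number of cubes with the following property. On each cube that meets $\{|\tau|\le1/(2L)\}$, one partial derivative of $\tau$ has modulus at least $c$. Integrating along that coordinate gives $\operatorname{vol}\{x\in\mathcal X:|\tau|\le a\}\le Ca$ for all $a\ge0$. Since $|\mu_1-\mu_0|e\le C|\tau|$, the claim follows. ∎

### A.3 Error of $\hat\rho$

The events above hold together with probability at least $1-1/n$. Since $1/\{3+(d-1)/\gamma\}\le\kappa\le\kappa_0$, some resolution $\delta_*$ lies in $[n^{-\kappa},2n^{-\kappa}]$.

First, any admissible ball at a resolution $\delta\ge\delta_*$ gives the correct decision at $x$. If $\tau$ had a zero in the convex hull of $\{x\}\cup B$, a grid point within sup-distance $1/n$ of that zero would have $|\tau|\le C/n\le\delta$. It would be flagged by Lemma A.3, contrary to admissibility. So $\tau$ has one sign on the hull, and Lemma A.4 applies.

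Second, an admissible ball exists at resolution $\delta_*$ whenever $|\tau(x)|\ge C'\ell^{3+d/2}\delta_*$, for a large constant $C'$. There are two cases.

- If $|\tau(x)|\ge1/(2L)$, center the ball at the grid point nearest to $x$. Then $|\tau|\ge1/(4L)$ on the hull.
- Otherwise $\|\nabla\tau(x)\|\ge1/(2L)$. Put $g=\operatorname{sign}\{\tau(x)\}\nabla\tau(x)/\|\nabla\tau(x)\|$, and center the ball at the grid point nearest to $x+g/(2\ell)$. Every segment from $x$ to this ball has length $O(1/\ell)$ and direction within $O(1/\ell)$ of $g$. By equicontinuity, $|\tau|$ increases along each segment.

In both cases Lemma A.3 excludes flagged points within sup-distance $1/n$ of the hull.

For such $x$, Step 4 selects a resolution at least $\delta_*$, and so it is correct. This proves the bound on $\operatorname{err}(\hat\rho)$. The regret bound follows from Lemma A.5, because the regret is at most one and $1/n\le n^{-2\kappa}$. ∎

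## B Proof of Theorem 2

### B.1 Setup and Notation

Take $T=\Delta=1$ and randomization probability $1/2$. Longer trials are covered by making the other decision points ineligible and uninformative. Let $S$ be uniform, so that $e(x)=\Pr(I=1\mid S=x)$, and set $Y=0$ when $I=0$.

We observe $S$ and $O$, where $O=\varnothing$ if $I=0$ and $O=(A,Y)$ otherwise. Then
$$\Pr(O=o\mid S=x)=\mathbf 1(o=\varnothing)+e(x)F_o\{\mu_0(x),\tau(x)\},\tag{8}$$
where
$$F_\varnothing=-1,\qquad F_{(a,1)}(u,\theta)=\tfrac12\{u+aD(u,\theta)\},\qquad F_{(a,0)}=\tfrac12-F_{(a,1)}.$$

Fix $u_0\in(0,1)$ and $c_0\in(0,1]$ so that $u$ and $u+D(u,\theta)$ stay in a compact subset of $(0,1)$ when $|u-u_0|\le c_0$ and $|\theta|\le c_0$. For a noncollapsible link, choose $u_0$ with $v''(u_0)\ne0$. Since $D_{uu}(u,0)=0$ and $\partial_\theta D_{uu}(u,0)=v''(u)$, we can shrink $c_0$ so that, on this range,
$$|D_{uu}(u,\theta)|\ge c|\theta|.\tag{9}$$

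### B.2 A Multiscale Mixture Lemma

**Lemma B.1.** *Let $h$ be noncollapsible, and fix $\iota>0$ and an integer $J\ge0$. There are constants $c_2,C>0$, depending only on $(h,d,s,\iota,J)$, with the following property.*

*Let $b_0\ge\dots\ge b_J>0$ satisfy $nb_0^d\le n^{-\iota}$. For $\omega\in\{0,1\}^M$, let $\tau_\omega=\tau_0+\sum_m\omega_m\psi_m$, where $|\tau_\omega|\le c_0$ and $|\psi_m|\le\delta$. Suppose that the sets $\Sigma_m=\{\psi_m\ne0\}$ are more than $b_0$ apart in sup-distance. Let $\Omega\subset[0,1]^d$ and $k:[0,1]^d\to\{0,\dots,J\}$ be measurable, with*
$$|\psi_m(x)|\le c_2\,b_{k(x)}^{2s}\,|\tau_0(x)|\qquad\text{for all }m\text{ and all }x\in\Omega.\tag{10}$$
*Then for each $\omega$ there is a prior on trials with effect $\tau_\omega$, with $1/8\le e\le3/4$, $\mu_0\in\mathcal H(s,2)$ and $|\mu_0-u_0|\le c_0$. If $\omega$ and $\omega'$ differ only in coordinate $m$, the resulting mixture laws of the sample satisfy*
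$$\operatorname{TV}(\bar P_\omega,\bar P_{\omega'})\le\frac Cn+C\delta\left\{n\operatorname{vol}(\Sigma_m\setminus\Omega)+n^2\int_{\Sigma_m\cap\Omega}b_{k(x)}^d\,dx\right\}^{1/2}.\tag{11}$$

*Proof.* *Step 1: cells.* For each level $k$, tile space with half-open cubes of side $b_k$, and keep those that meet $[0,1]^d$. Index all these cells, over all levels, by $j$.

Let $C_j$ be cell $j$, and let $C_j^+$ be the concentric open cube with three times its side. A point lies in at most $J_0=3^d(J+1)$ of the sets $C_j^+$. Let $B_j$ be a translated and rescaled copy of one smooth bump, with $0\le B_j\le1$, equal to one on $C_j$ and supported in $C_j^+$. The *owner* $j(x)$ of a point $x$ is the cell of level $k(x)$ that contains it.

*Step 2: hidden variables.* Let $K=\lceil2/\iota\rceil$. Each cell carries a triple $(V_j,U_j,\Xi_j)$, independently across cells.

Under the *plain* law, with expectation $\mathbb E_0$, the three components are independent. Here $V$ is uniform on $K+1$ distinct points of $[2^{-1/J_0},1]$, $U$ is uniform on $\{-1,0,1\}$, and $\Xi$ is uniform on $\{-1,1\}$. Because a Vandermonde matrix is invertible, there is a function $\nu$ with $|\nu|\le1$ and
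$$\mathbb E_0\{\nu(V)V\}=\nu_1>0,\qquad \mathbb E_0\{\nu(V)V^r\}=0\quad(0\le r\le K,\ r\ne1).\tag{12}$$

Put $\zeta(\pm1)=1/2$ and $\zeta(0)=-1$. The *tilted* law, with expectation $\mathbb E_1$, has density $1+\nu(V)\zeta(U)\Xi$ relative to the plain law. For any number $\phi$ and any function $F$,
$$\mathbb E_1\{V(1+\Xi\phi)F(U)\}=\mathbb E_0V\,\mathbb E_0F(U)+\frac{\phi\nu_1}{6}\{F(1)+F(-1)-2F(0)\}.\tag{13}$$
Under $\mathbb E_0$ the last term is absent.

Under $\omega$, cell $j$ is tilted if $C_j$ meets some $\Sigma_m$ with $\omega_m=1$, and is plain otherwise. Each cell meets at most one $\Sigma_m$.

*Step 3: the trial.* For a cell $j$ of level $k$, put $a_j=c_1b_k^s$. Define
$$\mu_0(x)=u_0+\sum_ja_jU_jB_j(x),\qquad e(x)=\tfrac12\{1+\Xi_{j(x)}\phi(x)\}\prod_{j:\,x\in C_j^+}V_j.$$
Each term $a_jB_j$ has Hölder norm at most $Cc_1$, and at most $J_0$ terms are nonzero near any point. So a small $c_1$ gives the stated conditions on $\mu_0$.

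Set $\phi(x)=0$ unless $x\in\Omega\cap\Sigma_m$ for some $m$. For such $x$, write
$$j=j(x),\qquad u=\mu_0(x)-a_jU_j,\qquad \theta_0=\tau_0(x),\qquad \theta_1=\theta_0+\psi_m(x).$$
Since $B_j(x)=1$, the value $u$ does not involve the variables of cell $j$. Holding $u$ fixed, define
$$\phi(x)=-\frac{6\,\mathbb E_0V\cdot\mathbb E_0\{D(u+a_jU,\theta_1)-D(u+a_jU,\theta_0)\}}{\nu_1\{D(u+a_j,\theta_1)+D(u-a_j,\theta_1)-2D(u,\theta_1)\}}.$$
The numerator is $O(|\psi_m(x)|)$. By (9), the denominator has modulus at least $ca_j^2|\theta_1|$. If $c_2$ is small, (10) gives $|\theta_1|\ge|\theta_0|/2>0$ and then $|\phi|\le1/2$. Hence $1/8\le e\le3/4$.

Each $F_o$ is affine in $(u,D)$, and the second difference of an affine function is zero. So (13) and the choice of $\phi$ give, for every $o$,
$$\mathbb E_1\big[V\{1+\Xi\phi(x)\}F_o(u+a_jU,\theta_1)\big]=\mathbb E_0\big[V\{1+\Xi\phi(x)\}F_o(u+a_jU,\theta_0)\big].\tag{14}$$

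We record three facts. The functions $e$ and $\mu_0$ depend on the hidden variables in the same way for every $\omega$. Their values at $x$ involve only cells with $x\in C_j^+$. Finally, $\phi$ involves none of the $V_j$ or $\Xi_j$.

*Step 4: at most $K$ points.* Let $\omega_m=0$ and $\omega'_m=1$. Fix points $x_1,\dots,x_p$ with $p\le K$, and outcomes $o_1,\dots,o_p$. Call $x_i$ *exposed* if $x_i\in\Sigma_m$ and either $x_i\notin\Omega$ or $C^+_{j(x_i)}$ contains another of the points. We claim that the two mixture probabilities of these outcomes, given the points, differ by at most $C\delta$, and that they are equal if no point is exposed.

Expanding the product of the factors (8), it suffices to prove the same claim for
$$\mathbb E_\omega\prod_{i\in\mathcal A}e(x_i)F_{o_i}\{\mu_0(x_i),\tau_\omega(x_i)\},\qquad\mathcal A\subset\{1,\dots,p\}.\tag{15}$$
Start from (15) with $\omega'$ in place of $\omega$. Change the cells that meet $\Sigma_m$ from tilted to plain, one at a time, conditioning each time on all other cells. For such a cell $j$, let $r$ be the number of points of $\mathcal A$ in $C_j^+$. The integrand is $V_j^r$ times a function free of $V_j$. There are three cases.

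- If $r\ne1$, the change has no effect, by (12).
- If $r=1$ but the point is not owned by $j$, or is not in $\Omega\cap\Sigma_m$, the integrand is free of $\Xi_j$. Again the change has no effect.
- If $r=1$ and the point $x_i\in\Omega\cap\Sigma_m$ is owned by $j$, the variables of cell $j$ enter only the $i$th factor. By (14), the expectation is unchanged if we also replace $\tau_{\omega'}(x_i)$ by $\tau_\omega(x_i)$ in that factor.

After all changes, the prior is that of $\omega$, and every factor uses $\tau_\omega(x_i)$ except possibly at exposed points. The factors are bounded and Lipschitz in $\theta$, which proves the claim.

*Step 5: the whole sample.* The moderators are uniform and independent of the hidden variables. Join two sample points if some $C_j^+$ contains both, and call the connected components *clusters*. Different clusters involve disjoint sets of cells. So, given the moderators, their outcomes are independent under either mixture.

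A cluster with more than $K$ points contains a tree on $K+1$ points whose edges have sup-length at most $3b_0$. The probability that such a tree exists is at most $Cn^{K+1}b_0^{dK}\le Cn^{1-K\iota}\le C/n$.

Suppose that no such cluster exists. Then each outcome configuration of a cluster has conditional probability at least $c$. By Step 4, the Kullback–Leibler divergence for a cluster is at most $C\delta^2$, and it is zero if the cluster has no exposed point. The conditional divergence for the sample is therefore at most $C\delta^2$ times the number of exposed points. The expectation of that number is at most
$$n\operatorname{vol}(\Sigma_m\setminus\Omega)+n^2\int_{\Sigma_m\cap\Omega}(3b_{k(x)})^d\,dx.$$
Pinsker's and Jensen's inequalities give (11). ∎

### B.3 The Minimax Regret

**The hypotheses.** Let $\delta\to0$ and $w=\delta^{1/\gamma}$. For finite $\gamma$, let $0\le\Psi\le1$ be smooth, supported in $[-1/4,1/4]^d$, and equal to one on $[-1/8,1/8]^d$. Choose $M\ge cw^{-(d-1)}$ points $x^{(m)}\in\{1/2\}\times[1/4,3/4]^{d-1}$ that are at least $w$ apart in sup-distance. For $\gamma=\infty$, take $M=1$ and $\Psi\equiv1$. Set
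$$\tau_0(x)=c_0(x_1-\tfrac12),\qquad \psi_m(x)=-c_0\delta\,\Psi\{(x-x^{(m)})/w\},\qquad \tau_\omega=\tau_0+\sum_m\omega_m\psi_m.$$
These functions have bounded $\gamma$-Hölder norms. Also $\partial_1\tau_\omega\ge c_0/2$ for large $n$, because $\delta/w\to0$. All trials below thus belong to the model once $L$ exceeds a constant that does not depend on $\iota$.

Consider the disjoint boxes
$$E_m=\{x:\|x-x^{(m)}\|_\infty\le w/8,\ \ \delta/3\le x_1-\tfrac12\le2\delta/3\}\subset\mathcal X.$$
On $E_m$ the correct action is $1-\omega_m$, and $|\mu_1-\mu_0|e\ge c\delta$.

Suppose that the sample laws at neighboring $\omega$ have total variation distance at most $1/2$. Draw $\omega$ uniformly. At each $x\in E_m$, any rule then errs with probability at least $1/4$. Integrating over the boxes, as in Assouad's lemma, gives
$$\inf_{\hat\rho}\sup\mathbb E\operatorname{Reg}(\hat\rho)\ge c\delta\cdot M\delta w^{d-1}\ge c\delta^2.\tag{16}$$

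**The case $\kappa=\kappa_0$.** Take $\mu_0\equiv u_0$ and $e\equiv1/2$. Neighboring sample laws have Kullback–Leibler divergence at most $Cn\delta^2w^d=Cn\delta^{2+d/\gamma}$. So (16) holds with $\delta=cn^{-\kappa_0}$.

**The case $\kappa=\kappa_1<\kappa_0$.** Here $h$ is noncollapsible and $s<d/4$. We may take $\iota$ as small as we wish. Put $J=\lceil1/\iota\rceil$ and
$$b_k^d=n^{-1-(k+1)\iota},\qquad \delta=c_3\,n^{-\frac{1+2s(1+\iota)/d}{3+(d-1)/\gamma}},\qquad \eta=\frac{\delta}{c_2b_0^{2s}}.$$
For small $\iota$ we have $\delta\ge c_3n^{-\kappa_0}$. Hence $w/b_0\to\infty$, and the sets $\Sigma_m$ are sufficiently separated.

Let $\Omega=\{|x_1-1/2|\ge\eta\}$. Set $k(x)=0$ off $\Omega$, and set $k(x)=k$ when
$$\eta n^{k\iota}\le|x_1-\tfrac12|<\eta n^{(k+1)\iota}.$$
Since $\eta\ge1/n$, only levels $k\le J$ occur. Condition (10) holds because
$$c_2b_k^{2s}\,\eta n^{k\iota}=\delta\,n^{k\iota(1-2s/d)}\ge\delta.$$
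The expression in braces in (11) is at most
$$Cn\eta w^{d-1}+Cn^2w^{d-1}\sum_{k=0}^J\eta n^{(k+1)\iota}b_k^d\le Cn\eta w^{d-1}.$$
Moreover,
$$\delta^2n\eta w^{d-1}=c_2^{-1}\delta^{3+(d-1)/\gamma}\,n^{1+2s(1+\iota)/d}=c_2^{-1}c_3^{\,3+(d-1)/\gamma}.$$
For small $c_3$ and large $n$, the bound (11) is therefore at most $1/2$. Then (16) gives the lower bound $c\delta^2\ge cn^{-2\kappa_1-\iota}$.

In both cases, Lemma A.5 transfers the bound to $\mathbb E\operatorname{err}(\hat\rho)^2$. ∎

## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Put $\sigma=s/d$ and $y=s/s_E=2\sigma(2+d/\gamma)<1$. Then
$$\kappa_E=\frac{4\sigma}{1+y}=\frac{2y}{1+y}\,\kappa_0<\kappa_0.$$
Also,
$$(1+2\sigma)(1+y)-4\sigma(3+d/\gamma)=(1-y)(1-2\sigma)>0,$$
so $\kappa_E<(1+2\sigma)/(3+d/\gamma)\le\kappa_1$. Thus $\kappa_E<\kappa$.

Take $\tau_0$, $\Psi$ and $w=\delta^{1/\gamma}$ as in Section B.3. Apply Lemma B.1 with $J=0$, $M=1$, $\Omega=[0,1]^d$ and
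$$\psi_1(x)=\delta\,\tau_0(x)\,\Psi\{(x-x^\circ)/w\}.$$
Both effects satisfy Definition 1 for small $\delta$. For $\gamma=\infty$ only the slope changes, and for finite $\gamma$ the perturbation is supported where $\tau_0\ge c_0/8$. The two values at $x^\circ$ differ by $c_0\delta/4$.

Condition (10) holds if $\delta\le c_2b_0^{2s}$. The total variation distance is then at most $C/n+C(\delta^2n^2w^db_0^d)^{1/2}$.

If $s>0$, fix $0<\iota<2/(1+y)-1$, and take $\delta=c_3n^{-\kappa_E}$ and $b_0=(\delta/c_2)^{1/(2s)}$. Then $b_0^d$ has order $n^{-2/(1+y)}$, so $nb_0^d\le n^{-\iota}$ for large $n$. Furthermore,
$$\delta^2n^2w^db_0^d=Cn^2\delta^{2/\kappa_E}=Cc_3^{2/\kappa_E}.$$
If $s=0$, take $\iota=1$, $b_0=n^{-3}$, and a small constant $\delta\le c_2$.

In either case the distance can be made at most $1/2$, and Le Cam's two-point inequality gives the result. ∎

### C.2 Proof of Theorem 4

For the logit link, $\Lambda(u,\theta)=D(u,\theta)/\theta$ extends smoothly to $\theta=0$, with $\Lambda(u,0)=u(1-u)$. Since $\partial_u\Lambda(1/4,0)\ne0$, there is a smooth function $u(\theta,y)$ near $(0,0)$ with $u(0,0)=1/4$ and
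$$\Lambda\{u(\theta,y),\theta\}=\tfrac3{16}(1-y).$$
Let $\chi$ be smooth on $\mathbb R$ with $\chi(a)=1/a$ for $|a|\ge1$. For a small constant $c_4$, put
$$z=x_1-\tfrac12,\qquad \eta=n^{-1/(3+2s)},\qquad \delta=c_4\eta^{1+s},\qquad \mu_0(x)=u\{c_4z,\ c_4\eta^s\chi(z/\eta)\}.$$
The functions $\eta^s\chi(z/\eta)$ have bounded $s$-Hölder norms, so $\mu_0\in\mathcal H(s,L)$ for large $L$.

Consider two trials as in Section B.1, both with this baseline and with $e\equiv1/2$. The first has log odds ratio $c_4z$, so its risk difference is
$$\tfrac3{16}c_4\{z-\delta\,(z/\eta)\chi(z/\eta)\}.$$
The second has the linear risk difference $\tfrac3{16}c_4(z-\delta)$.

The two trials coincide where $|z|\ge\eta$, and their treated risks differ by $O(\delta)$ elsewhere. The divergence between the sample laws is at most $Cn\delta^2\eta=Cc_4^2$, so their total variation distance is at most $1/2$ for small $c_4$.

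On $\{\delta/3\le z\le2\delta/3\}$, the two risk differences have opposite signs and moduli at least $c\delta$. The argument for (16) gives regret at least $c\delta^2$, which has order $n^{-2(1+s)/(3+2s)}$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Bonvini, M., Kennedy, E. H. and Keele, L. J. (2023). Minimax optimal subgroup identification. arXiv:2306.17464.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association* 113.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.

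Ge, J. and Díaz, I. (2026). Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *Conference on Learning Theory*.

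Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics* 3.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S. A. (2021). Estimating time-varying causal excursion effects in mobile health with binary outcomes. *Biometrika* 108.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.

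Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* 32.

Yu, J. and Qian, T. (2025). Robust estimation of moderated causal excursion odds ratio in micro-randomized trials. arXiv:2509.20555.
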